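# A Short Proof of Exact Convex Relaxation for Optimal Power Flow in Tree Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gan, Topcu, Li and Low proved that a second-order-cone relaxation of optimal power flow in a tree is exact under an a priori condition on reverse power flow. Their theorem assumes that injections are bounded above, that the cost is strictly increasing in the loss, and that the voltage upper bound is imposed on a linear approximation. We give a shorter proof under the same hypotheses. It removes the slack on a line by one step along a direction that depends only on the network data. The same step recovers their later, more general theorem, and bounds the slack of any feasible point by its excess loss.

## I. INTRODUCTION

The optimal power flow (OPF) problem chooses the power injections in a network so as to minimize a cost within operating limits. In a tree network it can be written in the DistFlow model [1], [2], which has one non-convex equation per line. Replacing these equations by inequalities gives a second-order-cone relaxation [3], and one would like to know in advance whether its solutions are physical.

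Reference [4] answers this question for a modified OPF problem, in which the voltage upper bound is imposed on a linear approximation of the voltage. Its main theorem gives two inequalities per line that guarantee exactness. The proof reduces the current on a slack line, recomputes the upstream currents by a nonlinear rule, and expands the result to first order. An induction on products of matrices then determines the signs.

The shortest earlier proof that we know is obtained from [5], whose argument is also presented in [6]. It replaces the expansion by exact difference quotients and works under a weaker condition, called C1. The recomputation is still nonlinear, so products of solution-dependent matrices have to be compared with products of worst-case matrices. A separate argument shows that the condition of [4] implies C1. Other approaches, under other hypotheses, use convergent power flow iterations [7], [8], [9], or Lagrange multipliers and M-matrices [10].

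This paper rests on one observation: the relaxation only asks that the upstream currents be large enough, so they need not be recomputed. We simply raise them by their worst-case amounts. This has three consequences. Firstly, the perturbation is linear and independent of the solution, so neither an expansion nor a comparison of matrix products is needed. Secondly, the condition of [4] enters only through a telescoping sum of scalar inequalities. Thirdly, the perturbation applies to any line of any feasible point, which gives a line-by-line form of the theorem of [5] and a bound on the slack.

The strategy of improving a slack point while keeping its injections fixed is the primal method of [4]. The worst-case recursion that we use is the one that defines C1 in [5]. Our contribution is to use that recursion as the perturbation itself, and to verify its signs directly. No result of these papers is assumed in the proofs.

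Section II sets up the model, and Section III states the theorem. Section IV proves it and compares the proof with earlier ones. The complete proof consists of one paragraph in Section IV-B and the three short appendices.

## II. THE OPTIMAL POWER FLOW PROBLEM

### A. The Optimal Power Flow Problem

The network is a tree on buses $0,1,\dots,N$, rooted at the substation $0$. Each bus $j\ge1$ has a parent $\pi(j)$, and *line $j$* joins $j$ to $\pi(j)$. Let $\mathcal P_j$ be the set of lines on the path from $0$ to $j$, with $\mathcal P_0=\emptyset$.

Powers and impedances are vectors $y=(y^P,y^Q)\in\mathbb R^2$, with inner product $y\cdot y'$ and Euclidean norm $|y|$. The relations $\succ,\succeq,\preceq$ are componentwise.

| Symbol | Meaning |
|---|---|
| $z_j=(r_j,x_j)\succeq0$ | resistance and reactance of line $j$ |
| $s_j=(p_j,q_j)$ | power injected at bus $j$ |
| $v_j$ | squared voltage magnitude at bus $j$, with $v_0$ fixed |
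| $\ell_j$ | squared current magnitude on line $j$ |
| $S_j$ | power sent from $j$ toward $\pi(j)$ |
| $T_j:=S_j-z_j\ell_j$ | power that arrives at $\pi(j)$ |

The power loss is $L(\ell):=\sum_j r_j\ell_j$. The problem is as follows, where $j$ ranges over $1,\dots,N$.

**OPF:** minimize $C(L(\ell),s)$ over $w=(s,S,\ell,v)$ subject to

$$S_j=s_j+\sum_{k:\,\pi(k)=j}T_k, \tag{1}$$

$$v_j-v_{\pi(j)}=z_j\cdot(S_j+T_j), \tag{2}$$

$$\ell_j=|S_j|^2/v_j, \tag{3}$$

$$s\in\mathcal S, \tag{4}$$

$$\underline v_j\le v_j\le\overline v_j. \tag{5}$$

Throughout, $\underline v_j>0$ and $C$ is strictly increasing in its first argument. The set $\mathcal S$ is arbitrary, except that $s_j\preceq\overline s_j$ for all $s\in\mathcal S$, where the $\overline s_j$ are given. As in [4], the model has no line limits and no line shunts.

**Remark 1:** The right side of (2) equals the usual expression $2z_j\cdot S_j-|z_j|^2\ell_j$. Given $s$ and $\ell$, equation (1) determines $S$ from the leaves upward, and (2) then determines $v$ from the root downward.

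**Remark 2:** The formulation includes the general costs and injection constraints of [4, Remarks 1 and 4]. It also includes the costs $\sum_{j\ge0}f_j(p_j)$ of [5], with $f_0$ strictly increasing, because the substation injects $p_0=L(\ell)-\sum_{j\ge1}p_j$.

### B. The Second-Order-Cone Relaxation

The relaxation **SOCR** replaces (3) by

$$\sigma_j(w):=\ell_j-|S_j|^2/v_j\ \ge\ 0. \tag{6}$$

We call $\sigma_j(w)$ the *slack* of line $j$.

**Definition 1:** A relaxation is *exact* if each of its optimal solutions is optimal for the original problem.

For the relaxations considered here, this holds precisely when every optimal solution has zero slack on every line.

## III. A MODIFIED OPF PROBLEM

### A. A Modified OPF Problem

Setting $\ell=0$ in (1)–(2) gives the linear approximations

$$S_j^{\rm lin}(s):=\sum_{k:\,j\in\mathcal P_k}s_k,\qquad v_j^{\rm lin}(s):=v_0+2\sum_{k\in\mathcal P_j}z_k\cdot S_k^{\rm lin}(s).$$

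The worst-case reverse power flow on line $j$ is $S_j^{\rm rev}:=\max\{S_j^{\rm lin}(\overline s),0\}$, with the maximum taken componentwise. The following bounds are standard [4], [5].

**Lemma 1:** If $w$ satisfies (1), (2), (4) and $\ell\succeq0$, then $S_j\preceq S_j^{\rm rev}$ and $v_j\le v_j^{\rm lin}(s)$ for all $j$.

*Proof:* In Appendix A.

The modified problem **MOPF** is OPF with (5) replaced by

$$\underline v_j\le v_j,\qquad v_j^{\rm lin}(s)\le\overline v_j. \tag{7}$$

Its relaxation **RMOPF** has the constraints (1), (2), (4), (6) and (7).

### B. Exact Relaxation for MOPF

Put

$$g_k:=2S_k^{\rm rev}/\underline v_k\succeq0,$$

and for each bus $i$ define

$$a_{11}^i:=\prod_{k\in\mathcal P_i}(1-r_kg_k^P),\qquad a_{12}^i:=\sum_{k\in\mathcal P_i}r_kg_k^Q,$$

$$a_{21}^i:=\sum_{k\in\mathcal P_i}x_kg_k^P,\qquad a_{22}^i:=\prod_{k\in\mathcal P_i}(1-x_kg_k^Q).$$

The main theorem of [4] is the following.

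**Theorem 1:** RMOPF is exact if, for every line $j$,

$$\begin{pmatrix}\mu_j\\ \nu_j\end{pmatrix}:=\begin{pmatrix}a_{11}^{\pi(j)}&-a_{12}^{\pi(j)}\\ -a_{21}^{\pi(j)}&a_{22}^{\pi(j)}\end{pmatrix}\begin{pmatrix}r_j\\ x_j\end{pmatrix}\succ0. \tag{8}$$

**Remark 3:** These are the coefficients used in the proof in [4, Appendix C], in the revised version of [4], and in [5, Theorem 4(v)]. In our copy of [4], the display before its Theorem 1 shows upper voltage bounds in the denominators and resistances in the second row. We treat both as misprints. The next example shows that the statement with upper bounds would be false.

### C. RMOPF is Not Always Exact

Minimize the loss on the path $0,1,2$, with $v_0=1$, $\underline v_j=0.9$, $\overline v_j=20$, and the fixed data

$$z_1=(0.1,\,0.1),\quad z_2=(0.001,\,0.1),\quad s_1=(0,\,0.5),\quad s_2=(0,\,0).$$

A point with zero slack has $\ell_2=0$, $S_1=s_1$ and $v_1\le1.1$, so its loss is at least $0.025/1.1>0.022$. On the other hand, $\ell=(0.001,\,5)$ gives $S_1=(-0.005,\,0)$ and $v=(0.99898,\,0.948975)$. This point is feasible for RMOPF and has loss $0.0051$. The feasible set is compact, so RMOPF has an optimal solution and is not exact. Condition (8) fails on line 2, but it would hold on both lines with $\overline v_k$ in place of $\underline v_k$.

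## IV. PROOF OF THE MAIN RESULT

### A. The Primal Construction

Fix any line $m$ of the tree, and relabel the buses so that the path from the substation to it is $0,1,\dots,m$. Define $d_{m-1},\dots,d_0\in\mathbb R^2$ by

$$d_{m-1}:=z_m,\qquad d_{k-1}:=d_k-(g_k\cdot d_k)\,z_k\quad(k=m-1,\dots,1). \tag{9}$$

These vectors depend only on $m$ and the network data.

Let $w$ be feasible for RMOPF, and let $0\le\epsilon\le\sigma_m(w)$. Define $w'$ by keeping $s$, setting

$$\ell_j':=\begin{cases}\ell_m-\epsilon, & j=m,\\ \ell_j+\epsilon\,g_j\cdot d_j, & 1\le j<m,\\ \ell_j, & \text{otherwise,}\end{cases} \tag{10}$$

and solving the linear equations (1)–(2) for $S'$ and $v'$.

Physically, lowering $\ell_m$ by $\epsilon$ releases the power $\epsilon z_m$, of which $\epsilon d_k$ reaches bus $k$. Line $k$ is charged the additional squared current $\epsilon\,g_k\cdot d_k$, an upper bound on what it needs to carry this power. Any overcharge becomes slack, which the relaxation permits.

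### B. The Proof of Main Result

The construction works as long as the released power stays nonnegative on its way to the substation.

**Lemma 2:** If $d_0,\dots,d_{m-1}\succeq0$, then $w'$ is feasible for RMOPF, $\sigma_j(w')\ge\sigma_j(w)$ for $j\ne m$, and

$$L(\ell')=L(\ell)-\epsilon\,d_0^P.$$

*Proof:* In Appendix B.

Condition (8) guarantees these signs.

**Lemma 3:** If (8) holds for the lines $1,\dots,m$ of the path, then $d_0,\dots,d_{m-1}\succ0$ and $d_0^P\ge\mu_m$.

*Proof:* In Appendix C.

*Proof of Theorem 1:* Suppose that an optimal solution $w$ of RMOPF has $\sigma_m(w)>0$ for some line $m$. Take $\epsilon=\sigma_m(w)$. By Lemmas 2 and 3, $w'$ is feasible and has the same injections and a strictly smaller loss. Its cost is therefore strictly smaller, a contradiction. Hence $w$ satisfies (3) and is feasible for MOPF. It is optimal for MOPF because it is optimal over a larger set. ∎

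### C. Connection with Prior Work

Lemma 2 does not use (8), and it involves only the vectors (9) of a single line. This gives a test for each line separately.

**Theorem 2:** Suppose that the vectors (9) of line $m$ satisfy $d_0,\dots,d_{m-1}\succeq0$ and $d_0^P>0$. Then line $m$ has zero slack at every optimal solution of RMOPF. The same holds at every optimal solution of SOCR that satisfies $v_j^{\rm lin}(s)\le\overline v_j$ for all $j$.

*Proof:* For RMOPF, apply Lemma 2 with $\epsilon=\sigma_m(w)$ as above. By Lemma 1, the feasible set of RMOPF lies in that of SOCR. An optimal solution of SOCR that satisfies the stated bound is feasible for RMOPF, and hence optimal for it. ∎

With $\underline A_k:=I-z_kg_k^{\top}$, recursion (9) reads $d_{k-1}=\underline A_k\cdots\underline A_{m-1}z_m$. Condition C1 of [5] says that all these vectors are strictly positive, for every line $m$. Theorem 2 therefore contains the exactness results [5, Theorems 1 and 2], and Lemma 3 reproves [5, Theorem 4(v)]. Line-by-line certificates of another kind, based on multipliers at a KKT point, are given in [10].

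The table shows which steps of the earlier proofs disappear.

| Step | Reference [4] | Reference [5] | This paper |
|---|---|---|---|
| Line perturbed | first slack line on a path | first slack line on a path | any line |
| Upstream currents | nonlinear rule with maxima | nonlinear sweep | linear formula (10) |
| Change in the flows | first-order expansion, small $\epsilon$ | solution-dependent matrix products | exactly $\epsilon d_k$ |
| Passage to the worst case | entrywise bounds and a matrix lemma | comparison of matrix products | built into (9) |
| Use of (8) | induction that merges matrices | separate reduction to C1 | sum of (12) |

Two elementary ingredients are shared with those proofs. The voltage argument through (2) is from [4], and the factorization of $|S_k'|^2-|S_k|^2$ is used in [5].

### D. A Bound on the Slack

Since the construction does not reduce the slack on other lines, it can be applied to all lines in turn.

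**Theorem 3:** Suppose that (8) holds for every line, and let $L^*$ be the infimum of the loss over the feasible set of RMOPF. Then every feasible point $w$ of RMOPF satisfies

$$\sum_{j=1}^N\mu_j\,\sigma_j(w)\le L(\ell)-L^*.$$

*Proof:* Starting from $w$, apply (10) once to each line $m$, in any order, with $\epsilon$ equal to the original slack $\sigma_m(w)$. This value is admissible because, by Lemma 2, the earlier steps have not reduced the slack of line $m$. By Lemmas 2 and 3, the step preserves feasibility and lowers the loss by at least $\mu_m\sigma_m(w)$. The final loss is at least $L^*$. ∎

In particular, under (8), a feasible point whose loss is within $\eta$ of $L^*$ violates (3) on line $j$ by at most $\eta/\mu_j$.

## V. CONCLUSION

We have proved the exactness theorem of [4], under its original hypotheses, with one linear perturbation and one scalar induction. The same perturbation recovers the exactness theorems of [5] and shows that the margins $\mu_j$ in (8) control the slack of nearly loss-minimal points.

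## APPENDIX

### A. Proof of Lemma 1

Since $\ell\succeq0$, we have $T_j\preceq S_j$. Applying (1) from the leaves upward gives $S_j\preceq S_j^{\rm lin}(s)\preceq S_j^{\rm lin}(\overline s)\preceq S_j^{\rm rev}$. Then (2) gives $v_j-v_{\pi(j)}\le2z_j\cdot S_j^{\rm lin}(s)$, and summing along the path to $j$ gives $v_j\le v_j^{\rm lin}(s)$. ∎

### B. Proof of Lemma 2

Write $\Delta$ for the change from $w$ to $w'$. Equations (1)–(2) hold by construction, and the constraints on $s$ are unaffected. It remains to check the voltage lower bounds and (6), and to compute the loss.

*Flows.* No current changes below a line outside the path, or below line $m$. Thus $S_j$ and $T_j$ are unchanged off the path, $\Delta S_m=0$, and $\Delta T_m=\epsilon z_m=\epsilon d_{m-1}$. For $k=m-1,\dots,1$ in turn, (1), (9) and (10) give

$$\Delta S_k=\Delta T_{k+1}=\epsilon d_k,\qquad \Delta T_k=\epsilon d_k-\epsilon(g_k\cdot d_k)z_k=\epsilon d_{k-1}. \tag{11}$$

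*Voltages.* All $\Delta S_j$ and $\Delta T_j$ are nonnegative, so (2) gives $\Delta v_j\ge\Delta v_{\pi(j)}$. Since $\Delta v_0=0$, we have $v_j'\ge v_j\ge\underline v_j$ for all $j$.

*Slacks.* The only current that decreases is $\ell_m$, and $\ell_m'\ge\ell_m-\sigma_m(w)\ge0$. So Lemma 1 applies to both $w$ and $w'$, and $S_k+S_k'\preceq2S_k^{\rm rev}$. For $1\le k<m$, using $d_k\succeq0$ and $S_k^{\rm rev}\succeq0$,

$$\frac{|S_k'|^2-|S_k|^2}{v_k}=\frac{\epsilon\,(S_k+S_k')\cdot d_k}{v_k}\le\frac{2\epsilon\,S_k^{\rm rev}\cdot d_k}{\underline v_k}=\Delta\ell_k.$$

Together with $v_k'\ge v_k$, this gives $\sigma_k(w')\ge\sigma_k(w)$. On the remaining lines $S_j$ is unchanged and $v_j$ has not decreased. Hence $\sigma_m(w')\ge\sigma_m(w)-\epsilon\ge0$, and $\sigma_j(w')\ge\sigma_j(w)$ off the path. This proves (6).

*Loss.* Summing the first component of (9) gives

$$\Delta L=-\epsilon\Big(r_m-\sum_{k=1}^{m-1}r_k\,g_k\cdot d_k\Big)=-\epsilon\,d_0^P.\qquad∎$$

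### C. Proof of Lemma 3

For $0\le k<m$, condition (8) on line $k+1$ gives $a_{11}^kr_{k+1}>0$, so $a_{11}^k>0$ and $r_{k+1}>0$. Since $a_{11}^0=1$ and $a_{11}^k=(1-r_kg_k^P)\,a_{11}^{k-1}$, it follows that $0<a_{11}^k\le1$. Likewise $0<a_{22}^k\le1$ and $x_{k+1}>0$. In particular, $d_{m-1}=z_m\succ0$.

Suppose that $d_t,\dots,d_{m-1}\succ0$, where $1\le t<m$. By (9), each of these vectors is $\preceq z_m$. For $t\le k<m$, multiplying the first component of (9) by $a_{11}^{k-1}$ gives

$$a_{11}^{k-1}d_{k-1}^P=a_{11}^kd_k^P-a_{11}^{k-1}r_kg_k^Qd_k^Q\ \ge\ a_{11}^kd_k^P-r_kg_k^Qx_m. \tag{12}$$

Summing over $k=t,\dots,m-1$, we obtain

$$a_{11}^{t-1}d_{t-1}^P\ \ge\ a_{11}^{m-1}r_m-a_{12}^{m-1}x_m=\mu_m>0.$$

Exchanging $(P,r)$ with $(Q,x)$ gives $a_{22}^{t-1}d_{t-1}^Q\ge\nu_m>0$. Thus $d_{t-1}\succ0$, which completes the induction. The case $t=1$ gives $d_0^P\ge\mu_m$ when $m>1$, and $d_0^P=r_1=\mu_1$ when $m=1$. ∎
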